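# Distributed Triangle Enumeration in Hypergraphs of Unbounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the EDGE CLIQUE model of Adamson, Rosenbaum and Spirakis, a large hyperedge takes many bits to describe, but it also supplies much bandwidth. We ask how these two effects balance in triangle enumeration. We consider hypergraphs with $n$ vertices, rank at most $r$ and polynomially many edges, where the edges of each triangle must be output as vertex sets. We show that the randomized round complexity is $\min\{rn^{1/3},n^{4/9}\}$ up to a factor $n^{o(1)}$, for every $r$. Thus the cost grows linearly with the rank until $r=n^{1/9}$, and then stops growing. To prove this, we (1) give a distributed hypergraph decomposition whose cost does not depend on the rank, (2) use it to design two enumeration algorithms, and (3) prove a matching lower bound.

## 1 Introduction

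Triangle enumeration is a standard test of how congestion limits a network. In graphs its complexity is $\widetilde\Theta(n^{1/3})$ rounds, both in the CONGEST model and in the congested clique [4, 6, 11, 13].

Adamson, Rosenbaum and Spirakis [1] recently extended the problem to networks that are hypergraphs. The strongest of their generalizations of CONGEST is EDGE CLIQUE (EC), in which every hyperedge acts as a separate congested clique. For hypergraphs of rank $r$, they prove a worst-case upper bound of $\widetilde O(n^{r-5/3})$ rounds in this model, and a lower bound of $\Omega(n^{1/3}/\log n)$. They ask whether the exponent $1/3$ is correct for bounded rank. They also point out that natural hypergraphs can have very large rank, and for these they give algorithms under sparsity assumptions.

We ask what happens when the rank grows and no sparsity is assumed. The answer is not obvious, because an edge of size $r$ takes $r$ words to write down but contains about $r^2$ communication links. Do large edges make enumeration harder? If so, does it keep getting harder as they grow?

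### 1.1 Our Contributions

We answer both questions for hypergraphs with polynomially many edges.

**Theorem 1 (Informal).** *Consider randomized triangle enumeration in the EC model, on hypergraphs with $n$ vertices, rank at most $r\ge2$ and $n^{O(1)}$ edges, with edges output as vertex sets. Then:*

1. *$rn^{1/3+o(1)}$ rounds suffice (Theorem 8).*
2. *$n^{4/9+o(1)}$ rounds suffice, whatever the rank (Theorem 9).*
3. *$\Omega(\min\{rn^{1/3},n^{4/9}\}/\log^{3/2}n)$ rounds are necessary, even with at most $n^8$ edges (Theorem 16).*

Items 2 and 3 are the main results. Item 3 shows that hypergraph triangles are polynomially harder than graph triangles even in the EC model. Item 2 shows that they never become harder than $n^{4/9+o(1)}$. By comparison, the upper bound of [1] is already superlinear for $r=3$.

### 1.2 Related Work

The closest work is [1], whose model and definitions we use. Besides the bounds above, it gives algorithms taking $\widetilde O(r\Delta_2n^{1/3})$ and $O(\mu r+\log n)$ rounds, where $\Delta_2$ is the maximum pair degree and $\mu$ is the maximum density. Neither bound is sublinear in the worst case. Paul-Pena et al. [14] study sequential counting of hypergraph triangles.

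Our algorithms follow the scheme of Chang et al. [4]: decompose the network, enumerate within clusters, delete edges, and repeat. We use the expander decomposition of Chang and Saranurak [5]. We also use the PRAM simulation of Ghaffari and Li [9], which builds on the routing of Ghaffari, Kuhn and Su [8].

Dividing triangles by color triples is due to Dolev, Lenzen and Peled [6]. Related partitions, and the separate treatment of heavy vertices, are standard for parallel joins [2, 12]. Our forest of expanders is inspired by Räcke's trees [15] and the expander hierarchy of Goranci et al. [10]. We combine read requests as in Ranade's emulation of shared memory [16]. Expander decompositions of low-rank hypergraphs are used by Beideman et al. [3].

Our lower bound follows the outline of Izumi and Le Gall [11]: a vertex learns few edges, and few edges span few triangles. For the second step, [1] generalizes a trace inequality of Rivin [17]. That bound does not yield growth with $r$ in the EC model. We combine a trace expansion with the Efron–Stein decomposition [7] and a tail estimate.

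### 1.3 Technical Overview

#### 1.3.1 The Exponent 4/9

The following informal calculation explains the answer. In a random $r$-uniform hypergraph with $m$ edges, a vertex can learn about $mr/n$ edges per round. There are two natural ways to divide the work.

- Split the vertices into $n^{1/3}$ classes, and make each vertex responsible for a triple of classes. An edge meets two given classes with probability about $r^2/n^{2/3}$, so this takes $rn^{1/3}$ rounds.
- Split the vertices into $y$ classes and the edges into $n/y$ classes. Each vertex learns one class of edges, and all edges meeting one class of vertices. This takes $n/y+y/r$ rounds, which is about $\sqrt{n/r}$ for the best $y$.

The two costs cross at $r=n^{1/9}$, where both equal $n^{4/9}$.

#### 1.3.2 Upper Bounds

In a general hypergraph, the bandwidth of a large edge may be in the wrong place. Most of the edge may lie in one well-connected region, with a few vertices elsewhere. An ordinary expander decomposition can then cut every edge. Moreover, we cannot afford to send an edge out of a region once for each of its vertices.

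We therefore merge vertices into a shallow forest of simulated parallel machines, which remove duplicate messages. We then divide the vertices into *districts*, and measure an edge by the number of districts it meets rather than by its size. The first strategy handles edges meeting at most $n^{1/9}$ districts, and the second handles the others.

#### 1.3.3 Lower Bound

We construct a hypergraph with edges of size $\Theta(k)$ in which any $\mu$ fraction of the edges spans only an $\widetilde O(\mu^{3/2}/k^3+\mu^2/k+\mu^3)$ fraction of a large family of triangles. The first two terms correspond to the two strategies. We then hide $\Theta(k)$ random bits in each edge.

## 2 Preliminaries

### 2.1 Hypergraphs and the Computational Model

Let $H=(V,E)$ be a hypergraph with $n$ vertices. The ***size*** of a collection $F$ of edges is $\|F\|=\sum_{e\in F}|e|$. An edge ***meets*** a set if it intersects it.

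A ***triangle*** is a cycle $(v_0,e_0,v_1,e_1,v_2,e_2)$ of distinct vertices and distinct edges with $v_i,v_{i+1}\in e_i$, taken up to rotation and reflection. The $v_i$ are its ***corners***, and $e_i$ is ***opposite*** $v_{i+2}$. In ***triangle enumeration***, each triangle must be output by exactly one vertex, with its edges given as vertex sets. Our results also hold for induced triangles, in which no edge contains its opposite corner. The algorithms can discard the others, and the lower bound uses only induced ones.

A ***word*** has $O(\log n)$ bits. In one EC round, for each edge $e$ and all $x,y\in e$, the vertex $x$ may send a word to $y$ through $e$. Local computation is free. Vertices initially know $n$ and the vertex lists of their incident edges.

We assume $|E|\le n^c$ for a known constant $c$. Edges can then be given one-word names in $O(1)$ rounds [1, Section 2.3]. "First" always refers to the order of names or identifiers.

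Logarithms are binary. The notation $\widetilde O$ hides polylogarithmic factors, and $\widehat O$ hides factors $2^{O(\log^{3/4}n)}=n^{o(1)}$. All algorithmic guarantees hold with high probability.

### 2.2 Tools

We apply the next two theorems to auxiliary graphs with $n^{O(1)}$ nodes.

**Theorem 2** ([5, Theorem 1.5]). *In $\mathrm{poly}(1/\varepsilon,\log n)$ CONGEST rounds, one can remove at most an $\varepsilon$ fraction of the edges of a graph so that every remaining component has conductance at least $1/\mathrm{poly}(1/\varepsilon,\log n)$.*

**Theorem 3** ([9, Theorem 13]). *A graph with mixing time $\tau$ can simulate a CRCW PRAM, with $\deg(v)$ processors at each node $v$, using $\tau\cdot2^{O(\sqrt{\log n})}$ CONGEST rounds per step.*

Recall that conductance $\phi$ implies mixing time $O(\phi^{-2}\log n)$. We also need a standard balancing lemma.

**Lemma 4.** *Let $c$ be a nonnegative symmetric matrix of order at most $n$, with entries at most $\beta$, row sums $O(q\beta)$ and total sum $O(q^2\beta)$, where $q\le n$. Let $\chi,\chi'$ be independent uniformly random colorings of its indices with $q$ colors. With high probability, for all $i,j$,*
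$$\sum_{\chi(a)=i,\ \chi'(b)=j}c(a,b)=O(\beta\log^2n).$$

*Proof.* For fixed $i$ and $b$, the sum $c_i(b)=\sum_{\chi(a)=i}c(a,b)$ has independent terms at most $\beta$ and mean $O(\beta)$. It is therefore $O(\beta\log n)$ by the Chernoff bound. The same argument applied to the row sums gives $\sum_bc_i(b)=O(q\beta\log n)$. Now fix $\chi$. The sum $\sum_{\chi'(b)=j}c_i(b)$ has independent terms $O(\beta\log n)$ and mean $O(\beta\log n)$, and a third Chernoff bound finishes the proof. ∎

We use the lemma with three independent colorings $\chi_1,\chi_2,\chi_3$. A triangle whose corners, in order of identifiers, have $\chi_1$-color $i$, $\chi_2$-color $j$ and $\chi_3$-color $k$ is assigned to the ***color task*** $(i,j,k)$. This task needs the data of only three color pairs.

## 3 Decomposing Hypergraphs of Unbounded Rank

### 3.1 Cells and Machines

An ***instance*** $(U,F,w)$ consists of a vertex set $U$, a collection $F$ of edges that meet $U$ and cover it, and integer weights $1\le w_e\le|e|$. Parallel edges are allowed. The edge $e$ carries $w_e$ ***cells***, which are virtual nodes simulated by distinct vertices of $e$. The cells of a set $S\subseteq U$ are the cells of the edges meeting $S$. Their number,
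$$f(S)=\sum_{e\in F:\ e\cap S\ne\emptyset}w_e,$$
is the ***weight*** of $S$. The function $f$ is monotone and subadditive.

In $O(1)$ rounds, every vertex can exchange a word with each of its cells. Several instances can run side by side if any two of them either have disjoint vertex sets, or place their cells at different vertices of each common edge.

A ***machine*** for $S$ is a simulated CRCW PRAM with a designated processor, called a ***port***, for each cell of $S$. In one ***step***, it performs a PRAM step and exchanges a word between each port and its cell. A single vertex is a machine for itself.

A machine for a disjoint union $A_1\cup\dots\cup A_k$ is ***built on*** machines for the $A_i$ if it has one processor for each port of each $A_i$, and this processor can exchange a word with that port in each step.

**Lemma 5.** *Let $\mathcal A$ be a family of disjoint sets of total weight $Z$, whose machines can all take a step in $\lambda$ rounds. Let $\lambda'=\lambda\cdot\mathrm{poly}(1/\varepsilon)\cdot2^{O(\sqrt{\log n})}$. In $\lambda'$ rounds, we can divide the sets and their cells into classes so that:*

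1. *At most $\varepsilon Z$ ports are **stray**, meaning that the port's set and its cell are in different classes.*
2. *The union of the sets in each class has a machine built on theirs. All these machines can take a step in $\lambda'$ rounds.*

*Proof.* Form a graph whose nodes are the ports and the cells. Join each port to its cell, and place a constant-degree expander on the ports of each set. This graph has $O(Z)$ edges, and a CONGEST round on it takes $O(1)$ steps.

Apply Theorem 2 with a small constant multiple of $\varepsilon$. Each component defines a class, consisting of its cells and of the sets with more than half of their ports in it. Every other set forms a class by itself.

Suppose that $\delta$ removed edges touch the ports of a set $A$. By expansion, only $O(\delta)$ of these ports lie in components containing at most half of them. Any other port of $A$ is stray only if the edge to its cell was removed. So $A$ has $O(\delta)$ stray ports, which proves Item 1.

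Theorem 3 gives each nontrivial component a PRAM with a processor at every node. For each set $A$ in the class, use the machine of $A$ to attach all its ports to those lying in the component, at most two to each. This supplies the required processors. For each cell of the union, designate one processor attached to a port of that cell as the new port. A class with only one set can use that set's machine. ∎

### 3.2 A Forest of Machines

**Lemma 6.** *For any instance, we can construct in $\widehat O(1)$ rounds a forest of depth at most $\log^{1/4}n$ with the following properties.*

1. *The leaves are the vertices of $U$. Every other node is the union of its children and has a machine built on theirs.*
2. *All the machines can take a step in $\widehat O(1)$ rounds.*
3. *Each root **owns** at least half of its cells, and each cell is owned by $\widehat O(1)$ roots.*

*Proof.* Let $s=2^{\lceil\log^{3/4}n\rceil}$. Single vertices have level $0$. We process the levels $j=0,1,\dots$ in turn, starting each with all sets of level $j$ active. Repeatedly apply Lemma 5 to the active sets with $\varepsilon=1/4$, and act as follows.

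- If a class has at least $s$ sets, merge them into one set of level $j+1$.
- In any other class, each set with at most half of its ports stray becomes a root. It owns the cells of its non-stray ports.

Every set that remains active has more than half of its ports stray. Thus the total active weight halves, and a level ends after $O(\log n)$ iterations. In each iteration, a cell gains fewer than $s$ owners.

A set of level $j$ has at least $s^j$ vertices, so $j\le\log^{1/4}n$. Each level multiplies the time for a step by $2^{O(\sqrt{\log n})}$, including the cost of interleaving its $O(\log n)$ iterations. The total factor is $2^{O(\log^{3/4}n)}$. ∎

Each vertex can learn the names of its ancestors, by passing them down through the ports.

### 3.3 The Decomposition

**Lemma 7.** *Let $w_e=|e|$ for all $e\in E$. In $\widehat O(1)$ rounds we can find disjoint vertex sets, called **clusters**, with machines that all take a step in $\widehat O(1)$ rounds. Call an edge **internal** if it is contained in a cluster. Then:*

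1. *The internal edges of each cluster $C$ have size at least $f(C)/2$.*
2. *All the internal edges together have size at least $\|E\|/2$.*

*Proof.* Ignore isolated vertices and apply Lemma 6. If each cell has at most $K=\widehat O(1)$ owners, then the roots have total weight at most $2K\|E\|$. Apply Lemma 5 to the roots with $\varepsilon=1/(20K)$, and let $C$ range over the unions of the classes.

Each cell of $C$ either belongs to the class of $C$ or has a stray port there. Hence $\sum_Cf(C)\le1.1\|E\|$. If $e$ meets $k_e$ of the sets $C$, it follows that
$$\sum_e(k_e-1)|e|\le0.1\|E\|,\qquad\sum_{e:\,k_e\ge2}k_e|e|\le0.2\|E\|.$$
So the edges with $k_e=1$ have size at least $0.9\|E\|$.

Discard the sets that violate Item 1. In such a set, the edges it contains have smaller size than the other edges meeting it. We therefore lose edges of size at most $0.2\|E\|$. ∎

## 4 Triangle Enumeration in the EC Model

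In this section we prove the two upper bounds.

**Theorem 8.** *In hypergraphs of rank at most $r$ with $n^{O(1)}$ edges, triangle enumeration can be solved in $\widehat O(rn^{1/3})$ rounds of the EC model with high probability.*

**Theorem 9.** *In hypergraphs of any rank with $n^{O(1)}$ edges, triangle enumeration can be solved in $\widehat O(n^{4/9})$ rounds of the EC model with high probability.*

Both algorithms run in stages. A stage applies Lemma 7, outputs every triangle that has an internal edge, and deletes the internal edges. No edges remain after $O(\log n)$ stages.

Any two edges of a triangle share a corner. So if a triangle has an edge internal to $C$, then all its edges meet $C$, and none is internal to another cluster. We say that the triangle ***belongs*** to $C$. It suffices to output each triangle belonging to a cluster exactly once.

### 4.1 Hypergraphs of Small Rank

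*Proof of Theorem 8.* Replace each edge $e$ by a ***link*** between every two of its vertices, labeled with the $O(r)$ words describing $e$. Each link has its own communication channel. Triangles of $H$ are exactly the triangles of this multigraph with three distinct labels. We run the stages on the multigraph.

Fix a cluster, and let $F$ be the set of links meeting it. Put $M=|F|$, $q=\lceil n^{1/3}\rceil$ and $\beta=M/q^2$. The cluster's machine collects $F$ in $O(r)$ steps. A vertex $x$ with $d(x)$ links in $F$ can read $d(x)$ words from this machine per step, even if it lies outside the cluster. Each link serves at most two clusters.

If some vertex has $d(x)\ge M/q$, the first such vertex reads all of $F$ in $O(qr)$ steps and outputs the triangles.

Otherwise, call a pair of vertices *dense* if more than $\beta$ links of $F$ join them. The vertices of a dense pair exchange all their links in $F$, marking those of dense pairs. Each has fewer than $q\beta$ links, so this takes $O(qr)$ rounds over the links joining them. A triangle with a dense pair is output by the first vertex of its first dense pair.

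If any triangles remain, then $\beta\ge1$. Apply Lemma 4 to the multiplicities of the other pairs. This gives $q^3$ color tasks, each needing $\widetilde O(\beta)$ links, which the machine groups by sorting. The vertex $x$ executes up to $\lfloor q^3d(x)/M\rfloor$ tasks. These numbers sum to at least $2q^3-n\ge q^3$. Thus $x$ reads $\widetilde O(qr\,d(x))$ words, which takes $\widetilde O(qr)$ steps. ∎

### 4.2 Libraries

For the rest of the section, let
$$\rho=\lceil n^{1/9}\rceil,\qquad T=\rho^4.$$
We want each stage to take $\widehat O(T)$ rounds. The following structure lets vertices read from a common table.

**Definition 10.** A ***library*** is an instance $(U,F,w)$ of weight $D=f(U)$, together with a forest from Lemma 6 and one or more further machines, called ***servers***. We require that:

1. $w_e\ge|e|/(2\rho)$ for all $e$, and $\|F\|=O(D)$.
2. Every cell has a port on some server.
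3. Every server has $\Omega(D/\rho)$ processors and stores all the edges of $F$. For each vertex of $U$, it also stores that vertex's cluster, its ancestors in the forest and its random colors.

The servers run the same deterministic program and so produce the same table. The table contains lists of edge names, directories to the lists, and an entry for each vertex. It also contains a ***record*** of $O(|e|)$ words for each edge $e$, giving its vertices and the labels defined below. To read a list of edges means to read both the names and the records.

All our programs consist of $\widetilde O(1)$ sorts and prefix sums on $\widetilde O(\rho D)$ items. They therefore take $\widehat O(\rho^2)$ rounds.

A collection of read requests is ***affordable*** if, for every node $S$ of the forest, the vertices of $S$ together request $\widetilde O(Tf(S))$ *distinct* words of the table.

**Lemma 11.** *Affordable requests can be served in $\widehat O(T)$ rounds.*

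*Proof.* Requests move up the forest. Each node sorts the requests of its children and removes duplicates. It spreads the rest evenly over its ports, $\widetilde O(T)$ to each, and passes them to its parent's machine.

A root uses only the ports of the cells it owns, and passes its requests to those cells. Each cell receives $\widehat O(T)$ requests and forwards them to a server. Replies retrace these routes, and are copied wherever duplicates were removed. ∎

We use the lemma $\widetilde O(1)$ times, so that vertices can follow pointers and search directories. It is always affordable for every vertex to read its own entry and the records of its own edges, since these total $O(\rho f(S))$ words for a node $S$.

If some vertex $x$ has $Tf(x)\ge D$, it can afford to read all of $F$. The first such vertex then does the library's work alone. We assume from now on that there is none.

The servers refine the forest into a binary tree on $U$ of polylogarithmic depth that contains every forest node. They compute $f$ on this tree by sorting (node, edge) pairs. Below, "node" refers to this binary tree.

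**Lemma 12.** *We can partition $U$ into nodes, called **pieces**, of total weight $W\ge D$, so that every piece has weight at most $W/T$, and every node properly containing a piece has weight at least $W/(2T)$.*

*Proof.* Start with the single part $U$. While the heaviest part has more than a $1/T$ fraction of the current total weight, replace it by its two children. The total is always at least $D$, so by our assumption this part is never a leaf.

The weights of the nodes we split are nonincreasing. Let the last one be $\lambda$. Before that split the total was less than $T\lambda$, and the split added at most $\lambda$. Hence $W\le2T\lambda$.

The servers find the stopping point by sorting the nodes by weight and taking prefix sums. ∎

Our tables will have $O(W)$ words. Consequently, **affordability only needs to be checked for nodes contained in a piece**.

We pack the pieces, in order, into at most $T$ ***districts***. Each district has weight at most $2W/T$, and their weights sum to at most $W$. Records give the district of each vertex.

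The next lemma provides places at which to execute tasks.

**Lemma 13.** *Let $\beta>0$, and let $\mathcal A$ be a family of disjoint nodes with total weight $Z$ and $N$ vertices in all. We can place at least $TZ/\beta-N$ **slots** at these vertices, so that every node $S$ contained in a member of $\mathcal A$ has at most $Tf(S)/\beta$ slots.*

*Proof.* For each $A\in\mathcal A$ and each edge $e$ meeting $A$, charge $w_e$ to the first vertex of $e\cap A$. Give a vertex with charge $a$ exactly $\lfloor Ta/\beta\rfloor$ slots. The charges sum to $Z$, and those inside a node $S\subseteq A$ sum to at most $f(S)$. ∎

Such a node $S$ can thus afford to have each of its slots read $\widetilde O(\beta)$ words. The table does not list slots or tasks individually. A vertex's entry gives its range of slot numbers, and these determine its tasks through the directories.

### 4.3 Small Clusters

Call a cluster $C$ ***small*** if $|C|\le T^2$. We give it the library with $U=C$, all edges meeting $C$, and $w_e=|e|$. The server is the machine of $C$, which collects the data through its ports. These libraries have disjoint vertex sets, so they run side by side.

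Create one task for each pair of districts, not necessarily distinct. The task reads all edges meeting either district, which is $O(W/T)$ words. A triangle belonging to $C$ has two corners joined by its first internal edge. We assign it to the task for the districts of these corners. That task sees all three edges.

There are at most $T^2$ tasks. Lemma 13, applied to the pieces with $\beta=W/(2T)$, gives at least $2T^2-|C|\ge T^2$ slots. The table has $O(W)$ words. Hence all small clusters are handled in $\widehat O(T)$ rounds.

### 4.4 Large Clusters

Every other cluster has more than $\rho^8$ vertices, so there are fewer than $\rho$ of them. For each power of two $\Lambda$ in turn, we handle the large clusters with $\Lambda\le f(C)<2\Lambda$. Since $f(C)\ge|C|$, we have $\Lambda>\rho^8/2$.

Here we need libraries that also contain the vertices outside a cluster. The bandwidth of these vertices may be wanted by several clusters, so we first combine clusters that share many edges.

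**Lemma 14.** *In $\widehat O(T)$ rounds, we can divide these clusters into families and build a library for each family. The libraries can run side by side, and each has the following properties.*

1. *$F$ consists of the edges meeting a cluster of the family, $U=\bigcup F$, and $D=\Omega(\rho^8)$.*
2. *Each edge is either **ordinary**, with $w_e=|e|$, or **foreign**. The internal edges of the family's clusters are ordinary, and the foreign edges have size $O(D/\rho^2)$.*

*Proof.* Call two clusters adjacent if the edges meeting both have size at least $\Lambda/\rho^3$. The families are the connected components. Each cell can tell its ports which clusters meet its edge, so adjacent clusters can exchange a word in $\widehat O(\rho)$ rounds. Finding the components and a spanning tree of each takes $\widehat O(\rho^2)$ rounds.

Suppose $e$ meets $b_e$ families, so that $b_e\le\min\{\rho,|e|\}$. Give each of them $w_e=\lfloor|e|/b_e\rfloor\ge|e|/(2\rho)$ different cells of $e$. The edge is foreign if $b_e>1$.

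Consider a family of $b$ clusters. By Lemma 7,
$$b\Lambda/2\le D\le\|F\|\le2b\Lambda.$$
Each foreign edge meets one of its clusters and also a cluster not adjacent to that one. So the foreign edges have size at most $b\rho\cdot\Lambda/\rho^3\le2D/\rho^2$.

Build the forest using Lemma 6, and take the machines of the family's clusters as servers. Each has at least $\Lambda\ge D/(2\rho)$ processors. It collects the data of the edges meeting its own cluster through its ports. It remains to share these $\widetilde O(\rho\Lambda)$ words among the servers.

Cut the data into $\widetilde O(\rho^4)$ packets of $\ell=\lceil\Lambda/(\rho^3\log^2n)\rceil$ words. Each cell of the instance in Lemma 7 picks a random position in $\{1,\dots,\ell\}$. With high probability, the cells common to any two adjacent clusters cover all positions.

A cluster sends a packet by writing to each of its cells the word at that cell's position. Any adjacent cluster can then read the packet in $O(1)$ steps. We pipeline the packets up the spanning tree and back down, with each cluster sending one packet and receiving one at a time. This takes $\widetilde O(\rho^4)$ steps. ∎

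**Lemma 15.** *A library from Lemma 14 can output each triangle belonging to one of its family's clusters exactly once, in $\widehat O(T)$ rounds.*

*Proof.* Each such triangle has all its edges in $F$, and at least one of them is ordinary. Put
$$\beta=\frac{W}{2\rho^5}=\Omega(\rho^3).$$
Every district has weight at most $4\rho\beta$. Lemma 13, applied to the pieces, gives at least $2\rho^9-n\ge\rho^9$ ***global slots***. We divide the triangles into three cases.

**Case 1: some edge has more than $\beta$ vertices.** Call such edges *huge*, and assign the triangle to its first huge edge $e$. We have $Tw_e\ge W/(4\rho^2)$. It is therefore affordable for the vertices of $e$ in each piece to request $O(W/\rho^2)$ distinct words on behalf of $e$.

All vertices of $e$ read the foreign edges. Then there are two possibilities.

- Suppose $e$ meets at most $\rho^2$ districts. All vertices of $e$ read the ordinary edges meeting these districts, which have size at most $2W/\rho^2$. The first of the two corners joined by $e$ now sees the triangle and outputs it.
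- Otherwise, choose $\rho^2$ vertices of $e$ in different districts. Divide all the districts into $\rho^2$ ranges of at most $\rho^2$ each. The $i$th chosen vertex reads the ordinary edges meeting the $i$th range. It outputs the triangles whose corner opposite $e$ lies in that range.

For the remaining cases we omit huge edges from all lists, but leave $f$ unchanged. A list of size $\sigma$ can then be cut into at most $1+\sigma/\beta$ ***shares***, each of size at most $2\beta$.

Let $s_e$ be the number of districts that $e$ meets. An ordinary edge is ***wide*** if $s_e>\rho$, and ***narrow*** otherwise. Since $\sum_ew_es_e\le W$, the wide edges have size at most $W/\rho=2T\beta$.

For districts $A$ and $B$, let $c(A,B)$ be the size of the narrow edges meeting both. Then
$$\sum_Bc(A,B)\le\rho f(A)\le4\rho^2\beta,\qquad\sum_{A,B}c(A,B)\le\rho W=2\rho^6\beta.\tag{1}$$
Call $A$ and $B$ ***partners*** if $A=B$ or $c(A,B)>\beta$. By (1), each district has $O(\rho^2)$ partners.

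**Case 2: there is a foreign edge, a wide edge, or a pair of corners in partner districts.** We designate one corner as the *apex*, by the first rule that applies:

1. Take the corner opposite the first foreign edge.
2. Take the corner opposite the first wide edge.
3. Take the first pair $u,v$ of corners in partner districts, and make $u$ the apex.

Under the third rule, the edge opposite $u$ meets the district of $v$.

For a district $A$, the edge opposite an apex in $A$ thus lies in a designated share of one of three kinds:

- the $O(\rho^3)$ shares of the foreign edges;
- the $O(T)$ shares of the wide edges;
- for each partner $B$ of $A$, the $O(\rho)$ shares of the ordinary edges meeting $B$.

These are the $O(T)$ *shares of $A$*. A share of the third kind is read together with the partner lists of $A$ and $B$, which add only $O(\rho^2)$ words. This lets the reader evaluate the rules.

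The shares of $A$, together with all edges meeting $A$, take $O(T\beta)$ words. So any node within a piece of $A$ that has weight above $\beta$ can afford to read all of them. In particular, each vertex $x\in A$ with $f(x)>\beta$ reads them, and outputs the triangles with apex $x$.

The other vertices of $A$ are partitioned into *blocks*, the maximal nodes of weight at most $\beta$ within its pieces. Let $Z_A$ be their total weight. Pack the blocks into at most $1+Z_A/\beta$ *groups* of weight at most $2\beta$, and label vertices with their groups.

The ordinary edges meeting a group have size at most $2\beta$. The foreign edges meeting it have size at most $4\rho\beta$, and we cut them into $O(\rho)$ *chunks* of size $O(\beta)$, using one empty chunk if there are none. Each task for the group reads the group's ordinary edges, together with either

- one share of $A$ of the second or third kind, or
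- one share of the first kind and one chunk.

This gives $O(T+\rho^3\cdot\rho)=O(T)$ tasks per group, each reading $O(\beta)$ words.

These tasks cover every triangle with its apex in the group. Indeed, a foreign edge at the apex occurs only under the first rule, and then there is at most one, because the triangle has an ordinary edge. We assign the triangle to the task with its designated share. Under the first rule, we use the chunk containing the foreign edge at the apex, or the first chunk if there is no such edge.

Thus $A$ has at most $\kappa T(1+Z_A/\beta)$ tasks, for a constant $\kappa$. Lemma 13, applied to its blocks, gives at least $TZ_A/\beta-|A|$ *local slots*. We place up to $\kappa$ tasks at each.

This is affordable for nodes inside a block, by Lemma 13. Any other node within a piece of $A$ has weight above $\beta$, and the local tasks of $A$ together read only $O(T\beta)$ distinct words. So it is affordable for these nodes too.

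At most $\kappa(T+|A|)$ tasks of $A$ are left over. Summed over all districts, this is $O(T^2+n)=O(\rho^9)$ tasks. We place $O(1)$ of them at each global slot.

**Case 3: all three edges are narrow, and no two corners lie in partner districts.** Set $c(A,B)$ to zero for partners. By (1), Lemma 4 applies to the districts with $q=\rho^3$. Each district takes the random colors of its first vertex.

For each color pair, list the triples $(e,A,B)$ in which $A$ and $B$ are non-partners of those colors and $e$ is a narrow edge meeting both. Reading one list, with its records, takes $\widetilde O(\beta)$ words. Each of the $\rho^9$ color tasks reads three lists. It outputs the triangles assigned to it whose three triples appear in them. We place one such task at each global slot.

**The size of the table.** Records, vertex entries, and the lists of edges by district or group take $O(\|F\|)$ words. The directories of shares, partners and color pairs take $O(T^2)=O(D)$ words. Case 3 uses $O(\sum s_e^2)$ triples, where the sum is over narrow edges. This sum is at most $\sum|e|s_e\le W$, and also at most $\rho\|F\|$.

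So the table has $O(W)$ words and is computed from $\widetilde O(\rho D)$ items, as required. All requests are affordable, and Lemma 11 completes the proof. ∎

*Proof of Theorem 9.* In each of the $O(\log n)$ stages, we handle the small clusters as in Section 4.3. We handle the large clusters by Lemmas 14 and 15, for each of the $O(\log n)$ values of $\Lambda$. The total time is $\widehat O(T)=\widehat O(n^{4/9})$. ∎

## 5 Triangle Enumeration Lower Bound

**Theorem 16.** *Let $r\ge2$. Any EC algorithm that solves triangle enumeration with sufficiently large constant probability, on all hypergraphs with $n$ vertices, rank at most $r$ and at most $n^8$ edges, needs*
$$\Omega\!\left(\min\{rn^{1/3},n^{4/9}\}/\log^{3/2}n\right)$$
*rounds. This holds even if triangles may be output more than once.*

For $r<44$, this follows from the $\Omega(n^{1/3}/\log n)$ bound for graphs [11], on which EC is CONGEST. Otherwise let $n$ be large, and put $k=\lfloor\min\{r/4,n^{1/9}\}\rfloor\ge11$.

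Choose a prime $p$ with $n/(18k)\le p\le n/(9k)$, and let $P=[k]\times\mathbb F_p$. We identify a vector $x\in\mathbb F_p^k$ with the set $\{(i,x_i):i\in[k]\}\subseteq P$.

**Lemma 17.** *There is a set $Q\subseteq\mathbb F_p^k\times\mathbb F_p^k$ of size $m=n^4p^4$ such that a uniformly random $(x,y)\in Q$ has the following properties.*

1. *Any four of its $2k$ coordinates are independent and uniform.*
2. *For every $S\subseteq P$ of density $\sigma$, we have $\Pr[|x\cap S|>6k\sigma+2\log n]\le1/n$. The same holds for $y$.*

*Proof.* Take the linear code formed by evaluating polynomials of degree at most three at $2k$ distinct points of $\mathbb F_p$. It has $p^4$ words, and each of its cosets satisfies Item 1. Let $Q$ be the union of $n^4$ independent random cosets. There are $p^{2k-4}\ge n^9$ cosets, so the chosen ones are distinct with probability $1-o(1)$.

For a uniform vector in $\mathbb F_p^{2k}$, the event in Item 2 has probability at most $n^{-2}$ by the Chernoff bound. By Hoeffding's inequality, its average frequency over the chosen cosets exceeds $1/n$ with probability at most $e^{-n^2/2}$. A union bound over the at most $2^n$ sets $S$ finishes the proof. ∎

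Let $V_0,V_1,V_2$ be copies of $P$, with indices taken modulo $3$. For each $t$ and each $(x,y)\in Q$, create a ***skeleton edge*** of class $t$. It consists of the copy of $x$ in $V_t$ and the copy of $y$ in $V_{t+1}$.

Every vertex lies in $2m/p$ skeleton edges, and every pair in $V_t\times V_{t+1}$ lies in $m/p^2$ of them. A triangle with one corner in each $V_t$ is called ***rainbow***. Rainbow triangles are induced.

**Lemma 18.** *Let $\mu\ge k/n$, and let $F$ be a set of at most $\mu m$ skeleton edges. The fraction of rainbow triangles with all three edges in $F$ is*
$$O\!\left(\mu^3+\frac{\mu^2\log n}{k}+\frac{\mu^{3/2}}{k^3}\right).$$

*Proof.* Let $\varphi_t:Q\to\{0,1\}$ indicate the edges of class $t$ in $F$, and let $\mu_t=\mathbb E\varphi_t\le\mu$. For $a,b\in P$, put
$$g_t(a,b)=\mathbb E[\varphi_t(x,y)\mid a\in x,\ b\in y].$$
The fraction to be bounded is $\mathbb E[g_0(a,b)g_1(b,c)g_2(c,a)]$, for independent uniform $a,b,c\in P$. Write
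$$g_t(a,b)=\mu_t+\alpha_t(a)+\alpha'_t(b)+h_t(a,b),$$
where $\alpha_t$ and $\alpha'_t$ have mean zero and $h_t$ has zero marginals. Norms below are $L^2$ norms under the uniform distribution.

For $i,j\in[k]$, consider the following functions of $(x,y)\in Q$:
$$\alpha_t((i,x_i)),\qquad\alpha'_t((j,y_j)),\qquad h_t((i,x_i),(j,y_j)).$$
They are the projections of $\varphi_t$ onto the mean-zero functions of $x_i$, the mean-zero functions of $y_j$, and the zero-marginal functions of $(x_i,y_j)$, respectively. All these subspaces are mutually orthogonal by Item 1 of Lemma 17. Bessel's inequality gives
$$k\|\alpha_t\|^2+k\|\alpha'_t\|^2+k^2\|h_t\|^2\le\mathbb E\varphi_t^2\le\mu.\tag{2}$$

Expand the product $g_0g_1g_2$. A term has expectation zero if one of $a,b,c$ occurs in exactly one of its factors. This leaves four kinds of terms. By (2) and Cauchy–Schwarz, three of them satisfy
$$\mu_0\mu_1\mu_2\le\mu^3,\qquad|\mu_{t+1}\langle\alpha'_{t-1},\alpha_t\rangle|\le\frac{\mu^2}{k},\qquad|\mathbb E[h_0h_1h_2]|\le\frac{\mu^{3/2}}{k^3}.$$
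The fourth kind is
$$J=\mathbb E[\alpha'_{t-1}(a)\,h_t(a,b)\,\alpha_{t+1}(b)]=\mathbb E[\alpha'_{t-1}(a)\,g_t(a,b)\,\alpha_{t+1}(b)],$$
where the equality holds because both outer factors have mean zero. For this term we need the tail estimate.

Let $S=\{a:\mu_{t-1}+\alpha'_{t-1}(a)>12\mu\}$, let $\sigma$ be its density, and put $\psi=(\mu_{t-1}+\alpha'_{t-1})\mathbf 1_S$. Then $|\alpha'_{t-1}|\le12\mu+\psi$. By Item 2 of Lemma 17,
$$12\mu\sigma\le\mathbb E\psi=\frac1k\,\mathbb E\big[\varphi_{t-1}(x,y)\,|y\cap S|\big]\le6\mu\sigma+\frac{2\mu\log n}{k}+\frac1n.$$
Hence $\mathbb E\psi=O(\mu\log n/k)$.

We have $0\le g_t\le1$. Also $\mathbb E|\alpha_{t+1}|\le2\mu$, since $\mu_{t+1}+\alpha_{t+1}$ is nonnegative with mean $\mu_{t+1}$. Using (2) once more,
$$|J|\le\mathbb E\psi\cdot\mathbb E|\alpha_{t+1}|+12\mu\,\mathbb E\big[(\mu_t+\alpha'_t)\,|\alpha_{t+1}|\big]\le O\!\left(\frac{\mu^2\log n}{k}\right)+12\mu\left(2\mu^2+\frac\mu k\right).$$
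This proves the lemma. ∎

*Proof of Theorem 16.* Give each skeleton vertex two new vertices, called its twins. For every skeleton edge and each of its $2k$ vertices, add one of that vertex's twins to the edge, chosen by an independent fair coin.

The resulting hypergraph is $4k$-uniform. It has $3m\le n^8$ edges, maximum degree $2m/p$, and $9kp\le n$ vertices. Add isolated vertices to reach $n$.

Suppose an algorithm runs for $R$ rounds, and fix its random bits. The initial knowledge of a vertex is determined by $O(km/p)$ coins, and it receives $O(km/p)$ words per round. Its output is therefore a function of a string of
$$K=\Theta\big((R+1)(km/p)\log n\big)$$
bits.

Let $M=\lceil K/k\rceil$. Any fixed list of $M$ distinct vertex sets consists entirely of true edges with probability at most $2^{-2kM}\le2^{-2K}$. Take a union bound over the $n$ vertices and the $2^K$ strings. With probability $1-o(1)$, every vertex either outputs a false edge or uses fewer than $M$ edges in its output.

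If the algorithm is correct, some vertex outputs at least a $1/n$ fraction of the rainbow triangles. Apply Lemma 18 with
$$\mu=M/m=\Theta\big((R+1)k\log n/n\big).$$
One of the three terms in that lemma must be $\Omega(1/n)$. This gives
$$R+1=\Omega\!\left(\min\left\{\frac{n^{2/3}}{k\log n},\ \frac{\sqrt{n/k}}{\log^{3/2}n},\ \frac{kn^{1/3}}{\log n}\right\}\right).$$
Since $k\le n^{1/9}$, the minimum is at least $kn^{1/3}/\log^{3/2}n$. ∎

## 6 Discussion and Future Work

We have determined, up to subpolynomial factors, how the rank affects triangle enumeration in the EC model when there are polynomially many edges. The lower bound also holds in the five weaker generalizations of CONGEST in [1], since EC simulates each of them with constant overhead.

The output convention matters. If a (not necessarily induced) triangle may refer to its edges by name, then the labels in the proof of Theorem 8 take one word. In that case $\widehat O(n^{1/3})$ rounds suffice for every rank. The additional cost we have identified is that of reporting which vertices the edges contain.

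Our algorithms use the bound on $|E|$ both to limit the number of stages and to limit the size of the auxiliary graphs.

**Question 1.** Does the bound $n^{4/9+o(1)}$ hold with no restriction on the number of edges? Can the subpolynomial factor be made polylogarithmic?

In the weaker models, the bandwidth of an edge grows more slowly with its size, so the two strategies should balance elsewhere.

**Question 2.** What is the worst rank for triangle enumeration in the EDGE BROADCAST and EDGE UNICAST models, and what are the corresponding exponents?
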